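\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\GP}{\operatorname{GP}}

\title{A Short Proof of the Adversarial Regret Bound for Thompson Sampling:\\ from Monotonicity to Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Terenin and Negrea bound the adversarial regret of Thompson sampling with a Gaussian process prior in terms of the prior's expected supremum. We give a one-page proof of their theorem, with the same constant and no additional hypotheses. It rests on one observation: adding a function that peaks at an action cannot make that action less likely to be the perturbed leader. The only Gaussian calculation is a single derivative of the density. For $\beta$-bounded $\lambda$-Lipschitz rewards on $[0,1]^d$, we recover their rate in the form $30\beta\sqrt{Td\log(1+\sqrt d\lambda/\beta)}$.
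\end{abstract}

\section{Introduction}

In online learning, a learner repeatedly chooses an action $x_t\in X$, an adversary chooses a reward function $y_t:X\to\R$, and the learner tries to earn nearly as much as the best fixed action \citep{cbl06}. When $X$ is infinite, it is attractive to use an algorithm that only needs to draw a random function and maximize it.

\citet{tn25}, building on \citet{gps16}, analyze such an algorithm. It is a form of Thompson sampling, which fills in the future rewards with draws from a Gaussian process and plays the best action for the completed sequence. Their main theorem bounds its regret under a compatibility condition between the rewards and the kernel. The proof uses an envelope theorem, Fenchel and Bregman duality on the space of measures, a discretization with error terms, and a Hessian calculation based on truncated multivariate normals. This raises a question:

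\begin{quote}\slshape
Is there a direct reason why compatibility between the rewards and the kernel makes the algorithm stable?
\end{quote}

We give such a reason, and obtain the whole theorem from it. Specifically, we:
\begin{enumerate}
\item Read the compatibility condition as saying that $c\,k(\cdot,x)+y$ and $c\,k(\cdot,x)-y$ are both maximized at $x$, for a suitable constant $c$.
\item Deduce that a reward $y$ changes the probability of playing $x$ no faster than $c\,k(\cdot,x)$ does. The latter rates sum to a multiple of the expected perturbation at the leader.
\item Pass to infinite action spaces using only the fact that a limit of concave functions is concave.
\item Recover both of the original applications, lowering the constant for Lipschitz rewards from about $82.6$ to $30$.
\end{enumerate}

The ingredients have clear precedents. The expected-maximum potential and the Gaussian formula for its Hessian come from \citet{alst14}, and are also the starting point of \citet{tn25}. For independent perturbations, \citet{alst14} use the signs of the Hessian's entries to bound it by its trace, and our argument reduces to theirs in that case. Comparing a reward with a shift of the noise that favors one expert goes back at least to \citet{kv05}. A related monotonicity for correlated Gaussians of equal variance appears in the anti-concentration argument of \citet{cck15}. Our contribution is to see that this comparison, made along $k(\cdot,x)$, yields exactly the theorem in question.

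The closest later work we know of is \citet{ntf26}, who treat finite action sets with general covariances under a generalized compatibility condition. Their proof again reduces to truncated Gaussians. Other stability arguments address neighboring problems. \citet[Lemma 14.3]{hazan} handles non-convex Lipschitz costs with linear Gaussian perturbations, and obtains a bound in terms of Gaussian width. \citet{bdgr22} and \citet{bs25} study Gaussian process perturbations under smoothed adversaries and under a separation condition, respectively. These three analyses go through the be-the-leader lemma. That route cannot give the theorem with its stated constant: Section~\ref{sec:finite} exhibits an instance where its stability term alone exceeds the claimed bound.

\section{Online Learning with Full Feedback on a Compact Action Space}

Let $X\subseteq\R^d$ be compact and non-empty, and let $Y$ be a set of continuous functions on $X$ with $\|y\|_\infty\le\beta$. In round $t=1,\dots,T$:
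\begin{enumerate}
\item The learner uses the history to choose a distribution $p_t$ on $X$.
\item The adversary uses the history and $p_t$ to choose a distribution $q_t$ on $Y$.
\item Conditionally independent samples $x_t\sim p_t$ and $y_t\sim q_t$ are revealed, and the learner earns $y_t(x_t)$.
\end{enumerate}
Write $y_{1:t}=y_1+\dots+y_t$, with empty sums equal to zero, and $\langle y,p\rangle=\int y\,\mathrm dp$. By conditional independence, the expected regret is
\[
R(p,q)=\E\Big[\max_{x\in X}y_{1:T}(x)-\sum_{t=1}^T\langle y_t,p_t\rangle\Big].
\]
We will bound the expression in brackets for every sequence $y_1,\dots,y_T\in Y$. This covers adaptive and randomized adversaries.

The learner's prior is built from a centered Gaussian process $\gamma\sim\GP(0,k)$ on $X$. Throughout, $k$ is strictly positive definite, $k(x,x)=\sigma^2$ for all $x$, and $\gamma$ has continuous paths with $\E\|\gamma\|_\infty<\infty$. We set
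\[
M=\E\max_{x\in X}\gamma(x)\ge0 .
\]
In place of the assumption on paths, \citet{tn25} require that $k$ be continuous and that $W_h=\sup_{\|x-x'\|<h}|\gamma(x)-\gamma(x')|$ satisfy $\E W_h\to0$ as $h\to0$. Their assumption implies ours. Indeed, $W_h$ is monotone in $h$, so it tends to zero almost surely, and $\|\gamma\|_\infty$ is at most $W_h$ plus the maximum of $|\gamma|$ over a finite net.

\section{An Elementary Analysis of Gaussian Process Thompson Sampling}

We begin with the algorithm. For a continuous function $g$, let $x^*_g$ denote a maximizer, selected by any measurable rule.

\begin{definition}[Thompson sampling]
In round $t$, draw fresh independent copies $\gamma_t,\dots,\gamma_T$ of $\gamma$ and play $x_t=x^*_{y_{1:t-1}+\gamma_{t:T}}$.
\end{definition}

Since $\gamma_{t:T}$ has the law of $\sqrt{T-t+1}\,\gamma$, the task is to understand how the maximizer of $f+s\gamma$ responds when a reward $y$ is added to $f$. We state the steps here and explain the idea of each. Appendix~\ref{app:main} contains the complete proof.

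\subsection{A Monotonicity Bound on Winning Probabilities: from peaks to stability}

The first step is to rewrite the hypothesis of \citet{tn25}.

\begin{lemma}\label{lem:peak}
Suppose there is a constant $C_{Y,k}>0$ such that, for all $y\in Y$ and $x,x'\in X$,
\begin{equation}\label{eq:tn}
y(x)-y(x')\frac{k(x,x')}{k(x',x')}\le C_{Y,k}\Big(1-\frac{k(x,x')}{k(x',x')}\Big).
\end{equation}
Then, with $c=(\beta+C_{Y,k})/\sigma^2$, for all $y\in Y$ and $x,x'\in X$,
\begin{equation}\label{eq:peak}
|y(x)-y(x')|\le c\,\big(\sigma^2-k(x,x')\big).
\end{equation}
\end{lemma}

Condition \eqref{eq:peak} says exactly that \emph{both functions $c\,k(\cdot,x)\pm y$ are maximized at $x$}. To use it, fix $s>0$ and a finite set $S\subseteq X$. For $f\in\R^S$ and $x\in S$, define the winning probability
\[
P_x(f)=\Prob\big(x\text{ maximizes }f+s\gamma\text{ over }S\big),
\]
and write $\partial_vP_x$ for its derivative in the direction $v$.

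\begin{proposition}\label{prop:stable}
Suppose \eqref{eq:peak} holds for some $c\ge0$. Then for all $f\in\R^S$ and $y\in Y$,
\[
\sum_{x\in S}|\partial_yP_x(f)|\le\frac{cM}{s}.
\]
\end{proposition}

Adding a function that peaks at $x$ can only help $x$ win. Applying this to $c\,k(\cdot,x)\pm y$, and then differentiating the Gaussian density, gives
\[
|\partial_yP_x|\;\le\;c\,\partial_{k(\cdot,x)}P_x\;=\;\frac cs\,\E\big[\gamma(x)\ind\{x\text{ wins}\}\big].
\]
The expectations on the right sum to the expected value of $\gamma$ at the winner, which is at most $M$.

\subsection{A One-round Bound via Concavity}

We now return to the whole of $X$, and express stability in terms of the expected maximum.

\begin{proposition}\label{prop:round}
Suppose \eqref{eq:peak} holds for some $c\ge0$. Then for all continuous $f$, all $y\in Y$ and all $s>0$,
\[
\E\max_X(f+y+s\gamma)\le\E\max_X(f+s\gamma)+\E\,y(x^*_{f+s\gamma})+\frac{\beta cM}{2s}.
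\]
\end{proposition}

On a finite set, Proposition~\ref{prop:stable} bounds the second derivative of $\theta\mapsto\E\max(f+\theta y+s\gamma)$ by $\beta cM/s$. This function therefore becomes concave after subtracting a quadratic, and it stays so in the limit as the finite set fills out $X$. Only the maxima need to converge, so we never need the maximizer over $X$ to be unique.

\subsection{The Regret Guarantee}

Summing Proposition~\ref{prop:round} over the rounds gives the main theorem of \citet[Section 3.3]{tn25}.

\begin{theorem}\label{thm:main}
If \eqref{eq:peak} holds for some $c\ge0$, then Thompson sampling satisfies $R(p,q)\le(1+\beta c)M\sqrt T$ against every adversary. In particular, under \eqref{eq:tn},
\[
R(p,q)\le\sqrt T\Big(1+\frac{\beta(\beta+C_{Y,k})}{\sigma^2}\Big)\,\E\sup_{x\in X}\gamma(x).
\]
\end{theorem}

In their terminology, $M\sqrt T$ is the prior regret and $\beta cM\sqrt T$ bounds the excess regret.

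\section{Examples}

We next recover the two applications of \citet{tn25}. The proofs, including the required bound on $M$, are in Appendix~\ref{app:examples}.

\subsection{Finite Expert Classes}\label{sec:finite}

For independent perturbations, \eqref{eq:peak} only asks that the rewards be bounded.

\begin{corollary}\label{cor:finite}
Let $X=\{1,\dots,N\}$ and $Y=[-1,1]^N$, and let the kernel matrix be $2I$. Then $R(p,q)\le4\sqrt{T\log N}$.
\end{corollary}

Two experts already show that the term $\beta cM\sqrt T$ has no slack. For comparison, let
\[
B_T=\sum_{t=1}^T\E\Big[y_t\big(x^*_{y_{1:t}+\gamma_{t:T}}\big)-y_t\big(x^*_{y_{1:t-1}+\gamma_{t:T}}\big)\Big]
\]
be the stability term of a be-the-leader analysis.

\begin{proposition}\label{prop:sharp}
Let $N=2$, let the kernel matrix be $\sigma^2I$, and let $y_t=(-1)^{t+1}(1,-1)$, so that we may take $\beta=C_{Y,k}=1$ and $c=2/\sigma^2$. As $T\to\infty$ through even values, the regret is asymptotic to $\beta cM\sqrt T$, and $B_T$ is asymptotic to $2\beta cM\sqrt T$.
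\end{proposition}

When $\sigma^2<2$ and $T$ is large, $B_T$ thus exceeds the entire bound of Theorem~\ref{thm:main}.

\subsection{Bounded Lipschitz Rewards on the Unit Cube}

Let $X=[0,1]^d$ with the Euclidean norm, and let $k(x,x')=\sigma^2\exp(-\|x-x'\|/\kappa)$ be the Mat\'ern-$1/2$ kernel. Chaining along dyadic grids bounds the expected maximum.

\begin{lemma}\label{lem:matern}
This kernel satisfies the standing assumptions, and $M\le9\sigma\sqrt{d\log(1+\sqrt d/\kappa)}$.
\end{lemma}

The function $k(\cdot,x)$ has a corner at $x$, so a large enough multiple of it still peaks there after a bounded Lipschitz function is added. This gives \eqref{eq:peak}, and hence the following.

\begin{corollary}\label{cor:lip}
Let $Y$ consist of the $\lambda$-Lipschitz functions on $[0,1]^d$ bounded by $\beta$, where $\beta,\lambda>0$. With $\sigma=\beta$ and $\kappa=\beta/\lambda$,
\[
R(p,q)\le30\,\beta\sqrt{Td\log\Big(1+\sqrt d\,\frac\lambda\beta\Big)}.
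\]
\end{corollary}

The corresponding constant in \citet{tn25} is $32+32/(1-e^{-1})$. Our parameters are the ones chosen in their proof. Their statement lists $\sigma^2=\beta$ and $\kappa=1/\lambda$, which agree with these when $\beta=1$.

\section{Discussion}

We have reproved the regret bound of \citet{tn25} using their potential function and little else. Each of the four technical parts of the original argument is replaced by an elementary fact:
\begin{center}
\begin{tabular}{ll}
\hline
Original argument & Replacement\\
\hline
Means of truncated multivariate normals & A function peaking at $x$ helps $x$ win\\
Covers with modulus-of-continuity errors & Limits of concave functions are concave\\
Envelope theorem and tie-breaking lemma & A maximum is at least the value at a point\\
Fenchel and Bregman duality & Jensen's inequality\\
\hline
\end{tabular}
\end{center}

The same monotonicity applies when the variance is not constant. In Appendix~\ref{app:unequal}, which Theorem~\ref{thm:main} does not depend on, we use it to derive the finite-dimensional local inequality at the core of the original proof. We also show there that it is enough for the rewards to be Lipschitz in the canonical metric of the prior.

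\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2014)]{alst14}
J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari.
Online linear optimization via smoothing.
\emph{Conference on Learning Theory}, 2014.

\bibitem[Block et~al.(2022)]{bdgr22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning.
\emph{Conference on Learning Theory}, 2022.

\bibitem[Block and Shetty(2025)]{bs25}
A.~Block and A.~Shetty.
Small loss bounds for online learning separated function classes: a Gaussian process perspective.
arXiv:2502.10292, 2025.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Chatterjee(2005)]{cha05}
S.~Chatterjee.
An error bound in the Sudakov--Fernique inequality.
arXiv:math/0510424, 2005.

\bibitem[Chernozhukov et~al.(2015)]{cck15}
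V.~Chernozhukov, D.~Chetverikov, and K.~Kato.
Comparison and anti-concentration bounds for maxima of Gaussian random vectors.
\emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Gravin et~al.(2016)]{gps16}
N.~Gravin, Y.~Peres, and B.~Sivan.
Towards optimal algorithms for prediction with expert advice.
\emph{Symposium on Discrete Algorithms}, 2016.

\bibitem[Hazan(2019)]{hazan}
E.~Hazan.
\emph{Introduction to Online Convex Optimization}.
arXiv:1909.05207, 2019. Numbering refers to the revised version available in January 2027.

\bibitem[Kalai and Vempala(2005)]{kv05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71, 2005.

\bibitem[Negrea et~al.(2026)]{ntf26}
J.~Negrea, A.~Terenin, and G.~Farina.
Anisotropic Gaussian follow-the-perturbed-leader for structured online learning.
arXiv:2612.49037, 2026.

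\bibitem[Terenin and Negrea(2025)]{tn25}
A.~Terenin and J.~Negrea.
Bayesian algorithms for adversarial online learning: from finite to infinite action spaces.
arXiv:2502.14790, 2025.

\end{thebibliography}

\newpage
\appendix

\section{Proof of the Regret Bound}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $r=k(x,x')/\sigma^2$, which is at most $1$ by Cauchy--Schwarz. Subtracting $(1-r)y(x')$ from both sides of \eqref{eq:tn} gives
\[
y(x)-y(x')\le\big(C_{Y,k}-y(x')\big)(1-r)\le(C_{Y,k}+\beta)(1-r)=c\,\big(\sigma^2-k(x,x')\big).
\]
The right-hand side is symmetric in $x$ and $x'$, so \eqref{eq:peak} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Restrict all functions to $S$, and let $K$ be the kernel matrix, which is invertible. The vector $f+s\gamma$ has the $\mathrm N(f,s^2K)$ density, so its maximizer $\xi$ is almost surely unique. The probability $P_x(f)$ is the integral of this density over the fixed set of vectors that are maximized at $x$. It is therefore smooth in $f$, and differentiating the density gives
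\begin{equation}\label{eq:score}
\partial_vP_x(f)=\frac1s\,\E\big[\ind\{\xi=x\}\,\gamma^\top K^{-1}v\big].
\end{equation}
If $x$ maximizes both $f+s\gamma$ and $v$, then it maximizes $f+\theta v+s\gamma$ for all $\theta\ge0$. Hence
\begin{equation}\label{eq:mono}
\partial_vP_x(f)\ge0\qquad\text{whenever $v$ is maximized at $x$.}
\end{equation}
By \eqref{eq:peak}, this applies to both of $v=c\,k(\cdot,x)\pm y$. Since $k(\cdot,x)$ is a column of $K$, we have $\gamma^\top K^{-1}k(\cdot,x)=\gamma(x)$, and so
\[
|\partial_yP_x(f)|\le c\,\partial_{k(\cdot,x)}P_x(f)=\frac cs\,\E\big[\ind\{\xi=x\}\,\gamma(x)\big].
\]
Sum over $x\in S$ and use $\E\gamma(\xi)\le M$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Put $a=\beta cM/(2s)$ and $\phi_S(\theta)=\E\max_S(f+\theta y+s\gamma)$. For finite $S$, the maximum is $\beta$-Lipschitz in $\theta$, and at each fixed $\theta$ its derivative is almost surely the value of $y$ at the unique maximizer. Dominated convergence and Proposition~\ref{prop:stable} give
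\begin{equation}\label{eq:curv}
\phi_S'(\theta)=\sum_{x\in S}y(x)P_x(f+\theta y),
\qquad
\phi_S''(\theta)=\sum_{x\in S}y(x)\,\partial_yP_x(f+\theta y)\le2a .
\end{equation}
Thus $\phi_S(\theta)-a\theta^2$ is concave. Let $S$ increase to a countable dense subset of $X$. By continuity of paths and dominated convergence, $\phi_S\to\phi_X$ pointwise, so $\phi_X(\theta)-a\theta^2$ is concave too. Comparing its slopes over $[0,1]$ and $[-\varepsilon,0]$ gives
\[
\phi_X(1)-\phi_X(0)-a
\le\frac{\phi_X(0)-\phi_X(-\varepsilon)}{\varepsilon}+a\varepsilon
\le\E\,y(x^*_{f+s\gamma})+a\varepsilon .
\]
The second inequality holds because the maximum of $f-\varepsilon y+s\gamma$ is at least its value at $x^*_{f+s\gamma}$. Let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $y_1,\dots,y_T\in Y$, and let $\Phi_t(f)=\E\max_X(f+\gamma_{t:T})$. Jensen's inequality, applied to the centered summand $\gamma_t$, gives $\Phi_{t+1}\le\Phi_t$. By Proposition~\ref{prop:round} with $f=y_{1:t-1}$ and $s=\sqrt{T-t+1}$,
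\[
\Phi_{t+1}(y_{1:t})\le\Phi_t(y_{1:t})\le\Phi_t(y_{1:t-1})+\langle y_t,p_t\rangle+\frac{\beta cM}{2\sqrt{T-t+1}} .
\]
Sum over $t$. Since $\Phi_{T+1}(y_{1:T})=\max_Xy_{1:T}$, $\Phi_1(0)=M\sqrt T$, and $\sum_{n=1}^Tn^{-1/2}\le2\sqrt T$, we obtain
\[
\max_Xy_{1:T}-\sum_{t=1}^T\langle y_t,p_t\rangle\le(1+\beta c)M\sqrt T .
\]
Taking expectations proves the first claim, and Lemma~\ref{lem:peak} gives the second.
\end{proof}

\section{Regret Bounds for the Examples}\label{app:examples}

We use the standard maximal inequality: the expected maximum of $N$ centered Gaussians, each of variance at most $v$, is at most $\sqrt{2v\log N}$.

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Here $\beta=1$, condition \eqref{eq:peak} holds with $c=1$, and $M\le2\sqrt{\log N}$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $M=\sigma/\sqrt\pi$. Let $u=(1,-1)$, and let $Z$ be standard normal. By symmetry $\E\,u(x^*_{\sqrt n\gamma})=0$, while
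\[
b_n:=\E\,u(x^*_{u+\sqrt n\gamma})=\Prob\big(\sigma\sqrt{2n}\,|Z|<2\big)\sim\frac{2}{\sigma\sqrt{\pi n}}=\frac{\beta cM}{\sqrt n}.
\]
The cumulative reward alternates between $0$ and $u$, and ends at $0$. With $n=T-t+1$, the learner's expected reward is $0$ for odd $t$ and $-b_n$ for even $t$. The regret is therefore the sum of $b_n$ over odd $n<T$. Every round contributes $b_n$ to $B_T$, so $B_T=\sum_{n=1}^Tb_n$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
By scaling, take $\sigma=1$. The kernel is the Fourier transform of a multivariate Cauchy density, which is everywhere positive, so it is strictly positive definite. The increments are Gaussian with $\E(\gamma(x)-\gamma(x'))^2\le2\|x-x'\|/\kappa$, so Kolmogorov's criterion gives continuous paths.

Let $b=\sqrt d/\kappa$, $n=\lceil b\rceil$ and $\ell=\log(1+b)$. For $j\ge0$, take nested partitions of $X$ into $(n2^j)^d$ equal cubes, and let $\pi_j(x)$ be the center of the cube containing $x$. By continuity,
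\[
\gamma(x)=\gamma(\pi_0(x))+\sum_{j\ge1}\big(\gamma(\pi_j(x))-\gamma(\pi_{j-1}(x))\big).
\]
As $x$ varies, term $j$ ranges over at most $(n2^j)^d$ centered Gaussians. Their variance is $1$ for $j=0$. For $j\ge1$ it is at most $(b/n)2^{-j}$, because $\|\pi_j(x)-\pi_{j-1}(x)\|=\sqrt d/(n2^{j+1})$.

We have $\log n\le\ell$, $b/n\le\min(1,b)$, and $\min(1,b)\log2\le\ell$. Hence $(b/n)\log(n2^j)\le(1+j)\ell$. With $r=2^{-1/2}$, the maximal inequality and Cauchy--Schwarz give
\[
M\le\sqrt{2d\ell}\sum_{j\ge0}\sqrt{1+j}\;r^j
\le\sqrt{2d\ell}\,\Big(\sum_{j\ge0}r^j\Big)^{1/2}\Big(\sum_{j\ge0}(1+j)r^j\Big)^{1/2}
=\sqrt{\frac{2d\ell}{(1-r)^3}} .
\]
The bound follows from $2(1-r)^{-3}=40+28\sqrt2<81$. Finally, symmetry of $\gamma$ gives $\E\|\gamma\|_\infty\le\E|\gamma(0)|+2M<\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $u=\|x-x'\|/\kappa$. Since $1-e^{-u}$ is concave, increasing, and zero at zero,
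\[
|y(x)-y(x')|\le\beta\min(2,u)\le\frac{2\beta}{1-e^{-2}}\,(1-e^{-u}).
\]
As $\sigma=\beta$, this is \eqref{eq:peak} with $\beta c=2/(1-e^{-2})<7/3$. Theorem~\ref{thm:main} and Lemma~\ref{lem:matern} give the constant $9\,(1+7/3)=30$.
\end{proof}

\section{Kernels with Unequal Variances}\label{app:unequal}

We now drop the assumption $k(x,x)=\sigma^2$ and keep the other standing assumptions. Neither \eqref{eq:score} nor \eqref{eq:mono} used equal variances.

First, suppose that both $y$ and $-y$ satisfy \eqref{eq:tn}. This says precisely that the functions $\pm y+(C_{Y,k}\mp y(x))\,k(\cdot,x)/k(x,x)$ are maximized at $x$. Writing $m_x=\partial_{k(\cdot,x)}P_x/k(x,x)$, we get $|\partial_yP_x-y(x)m_x|\le C_{Y,k}m_x$ from \eqref{eq:mono}. Then \eqref{eq:score} gives
\[
\sum_{x\in S}y(x)\,\partial_yP_x\le\frac1s\,\E\Big[\big(y(\xi)^2+C_{Y,k}|y(\xi)|\big)\frac{\gamma(\xi)}{k(\xi,\xi)}\Big].
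\]
This is the local Hessian inequality that \citet{tn25} obtain from truncated normals.

Second, using the symmetry of the Hessian as well allows a weaker hypothesis.

\begin{proposition}
Suppose $A\ge0$ satisfies $(y(x)-y(x'))^2\le A\,\E(\gamma(x)-\gamma(x'))^2$ for all $y\in Y$ and $x,x'\in X$. Then $R(p,q)\le(1+A)M\sqrt T$.
\end{proposition}

With equal variances, \eqref{eq:peak} implies this hypothesis with $A=\beta c$. The identity for the quadratic form used below is familiar from proofs of the Sudakov--Fernique inequality, such as that of \citet{cha05}.

\begin{proof}
Fix a finite $S$ and $f\in\R^S$, and let $e_x$ denote the coordinate vectors. The matrix $H_{xx'}=\partial_{e_{x'}}P_x(f)$ is the Hessian of $f\mapsto\E\max_S(f+s\gamma)$, so it is symmetric. Its rows sum to zero, because adding a constant does not change the winner. Its off-diagonal entries are non-positive, by \eqref{eq:mono} with $v=-e_{x'}$. Hence, for every $v\in\R^S$,
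\[
v^\top Hv=\frac12\sum_{x\ne x'}|H_{xx'}|\,\big(v(x)-v(x')\big)^2 .
\]
Apply this to $y$ and to $\gamma$, noting that $H$ is deterministic. By the hypothesis and \eqref{eq:score},
\[
y^\top Hy\le A\,\E[\gamma^\top H\gamma]=A\operatorname{tr}(HK)=A\sum_{x\in S}\partial_{k(\cdot,x)}P_x(f)=\frac As\,\E\gamma(\xi)\le\frac{AM}s .
\]
This is \eqref{eq:curv} with $A$ in place of $\beta c$, and the rest of Appendix~\ref{app:main} applies unchanged.
\end{proof}

\end{document}
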